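# Optimal factors in the choice of the bandwidths for a time–dependent density

Claude

*Autonomous unpublished manuscript*

**Abstract**

A time–dependent density is observed through $n\ge 1$ independent data points at each of $N$ equidistant time points and is estimated by a local average of kernel density estimates. The error is the maximal $L_1$–error over the time points. We ask how close one can come to the best pair of bandwidths without smoothness assumptions. We construct a selection rule whose expected error is at most $3+o(1)$ times the optimal one, with no additive term, whenever the optimal error is at most $(\log Nn)^{-16}$. This holds even for $n=1$. An aggregated estimate attains the factor $2+o(1)$. Neither factor can be improved, even if the optimal error is polynomially small. For arbitrary time points no bounded factor is possible.

*AMS classification:* Primary 62G07; secondary 62G20.

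*Key words and phrases:* Aggregation, bandwidth selection, $L_1$–error, oracle inequality, time–dependent density.

## 1 Introduction

Let $f_k=f(\cdot,t_k)$ be densities on $\mathbb R$, indexed by the time points $t_k=k/N$ $(k=1,\dots,N)$. We observe $M=N\cdot n$ independent random variables, of which $X_1^{(t_k)},\dots,X_n^{(t_k)}$ have density $f_k$. Bott, Felber and Kohler (2014) estimate $f=(f_1,\dots,f_N)$ by averaging kernel density estimates over neighbouring time points. With naive kernels and a common bandwidth $b$ in space, their estimate of $f_k$ is

$$\hat f_{\theta,k}(x)=\frac{1}{n\,|W_q(k)|}\sum_{j\in W_q(k)}\sum_{i=1}^n K_b\big(x-X_i^{(t_j)}\big),\qquad \theta=(q,b). \tag{1}$$

Here $K_b=\frac1{2b}\mathbb 1_{[-b,b]}$ and $W_q(k)=\{j\in\{1,\dots,N\}:|j-k|\le q\}$, so $q/N$ is the bandwidth in time. We let $\theta$ range over $\Theta=\{0,\dots,N-1\}\times[e^{-M},e^M]$ and set

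$$L(\theta)=\max_k\int|\hat f_{\theta,k}(x)-f_k(x)|\,dx,\qquad L^*=\min_{\theta\in\Theta}L(\theta).$$

Theorem 3 of Bott, Felber and Kohler (2014) chooses the bandwidth in time by splitting each of the $N$ samples. The expected maximal error is bounded by three times that of the best estimate based on the first parts of the samples, plus a remainder of order at least

$$\sqrt{\log(Nn)/n}. \tag{2}$$

Local averaging is meant for the case where a single sample is too small. But (2) does not profit from neighbouring samples, and for bounded $n$ it does not tend to zero. We therefore ask whether the data used for validation can be pooled over time as well, without any assumption relating the densities at different times, and what the best factor in front of $L^*$ is.

We show that pooling is possible. If $\mathbf EL^*\le(\log M)^{-16}$, the remainder disappears altogether. The best factor is then exactly 3 for rules which select $\theta$, and exactly 2 for arbitrary estimates. We also show that for arbitrary time points, which the cited theorem allows, a remainder of order (2) is unavoidable when $\log N\le n\le N$.

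The reason why pooling works is that a moving average over equidistant points is always smooth relative to its own maximal bias (Lemma 3). Hence each candidate (1) can be checked against observations taken close to $t_k$, at a cost which is a small fraction of its own error.

For one identically distributed sample, the factor 3 goes back to Yatracos (1985) and Devroye and Lugosi (1996, 2001). Goldenshluger and Lepski (2011) give another selection rule. For conditional densities, Bott and Kohler (2016) and Li, Neykov and Balakrishnan (2022) treat the $L_1$–error averaged over a random covariate, and Bertin, Lacour and Rivoirard (2016) treat the $L_2$–error at a fixed value of the covariate. For drifting distributions, Mazzetto and Upfal (2023) derive minimax rates. Mazzetto (2024) adapts to unknown drift of a discrete distribution. His benchmark is an upper bound containing the largest drift within the window, and it is matched up to a constant. Our benchmark is the actual error.

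For general finite classes of densities, the factor 2 is attained by Bousquet, Kane and Moran (2019) and Bousquet et al. (2021), and it is optimal by Chan et al. (2014). The factor 3 is optimal for selection (Bousquet, Kane and Moran (2019), Aamand et al. (2025)). The lower bounds for selection use candidates built for that purpose, whereas ours concerns the given family (1). As a tool we use a variant of the aggregation by weighted medians and multiplicative weights of Zou (2026) and Aamand et al. (2026); see also Kale, Shaeiri and Talwar (2026).

We use the following notation. For $u=(u_1,\dots,u_N)$ with $u_k\in L_1(\mathbb R)$ let $\|u\|=\max_k\|u_k\|_1$, so that $L(\theta)=\|\hat f_\theta-f\|$. We set $\ell=\log M$ and $w=w_\theta=n(q+1)$. Every window in (1) contains between $w$ and $2w$ observations. The letters $c$ and $C$ denote positive constants which may change from line to line and are absolute unless stated otherwise. Throughout, $M$ exceeds a sufficiently large absolute constant.

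Section 2 defines the estimates and states the results, Section 3 applies them to smooth densities, and the proofs are given in Section 4.

## 2 Main results

### 2.1 Definition of the estimates

Following Bousquet, Kane and Moran (2019), we look for an estimate which is almost as close to every candidate as $f$ is. The construction uses the following lemma.

**Lemma 1** *Let $(g_a)_{a\in\mathcal A}$ be finitely many densities and let $\lambda$ be a probability vector on $\mathcal A$ with positive entries. Then there exist a density $g^*$ and measurable functions $\phi_a:\mathbb R\to[-1,1]$ such that $\phi_a\cdot(g_a-g^*)=|g_a-g^*|$ for all $a$ and $\sum_a\lambda_a\phi_a$ is constant.*

Given densities $(g_a)$ and $m$ groups of observations, we define their *aggregate* as follows. Let $\lambda_1$ be uniform. For $s=1,\dots,m$ take $g_s^*$ and $\phi_{s,a}$ from Lemma 1 with $\lambda=\lambda_s$. Let $\nu_s$ be the empirical measure of the $s$–th group, and set

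$$y_{s,a}=\int\phi_{s,a}\,d\nu_s-\int\phi_{s,a}\,g_s^*\,dx,\qquad \lambda_{s+1,a}\propto\lambda_{s,a}\exp\big(\sqrt{\ell/m}\cdot y_{s,a}\big).$$

The aggregate is $m^{-1}\sum_{s=1}^m g_s^*$.

Let $\Theta_0$ consist of all $(q,b)\in\Theta$ with $M\log b\in\mathbb Z$. Then $|\Theta_0|\le3M^3$, and every $\theta=(q,b)\in\Theta$ has a *neighbour* $\theta'=(q,b')\in\Theta_0$ with

$$\|\hat f_\theta-\hat f_{\theta'}\|\le\|K_b-K_{b'}\|_1\le1/M. \tag{3}$$

Let $\mathcal M$ be the set of all $m\in\{1,2,4,\dots\}$ with $m\le M/\ell^2$. Fix $k$ and $m\in\mathcal M$, and form the groups

$$\big\{X_i^{(t_{k-j})},X_i^{(t_{k+j})}\big\}\qquad(0\le j<N/2,\ 1\le i\le n).$$

Time indices outside $\{1,\dots,N\}$ are omitted, so each group has one or two members. Order the groups lexicographically in $(j,i)$, and let $V_{k,m}$ be the union of the first $m$ of them.

For each $\theta\in\Theta_0$ with $w_\theta\ge m\ell^2$, let $g_{\theta,k,m}$ be the average of $K_b(\cdot-X)$ over those observations $X$ in (1) which do not belong to $V_{k,m}$. Let $\bar f^{(m)}_k$ be the aggregate of these densities, based on the first $m$ groups.

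We choose $m$ by the method of Lepski (1990). Let $\hat m$ be the largest $m\in\mathcal M$ such that

$$\|\bar f^{(m)}-\bar f^{(m')}\|\le\ell^{3/2}/\sqrt{m'}\quad\text{for all }m'\in\mathcal M\text{ with }m'<m. \tag{4}$$

Finally set

$$\bar f=\bar f^{(\hat m)},\qquad\hat\theta\in\arg\min_{\theta\in\Theta_0}\|\hat f_\theta-\bar f\|.$$

The selected estimate $\hat f_{\hat\theta}$ is computed from all the data.

### 2.2 Oracle inequalities

In our first theorem the remainder depends on the pooled sample size $w_\theta$ instead of $n$.

**Theorem 1** *Let $n\ge1$ and let $f_1,\dots,f_N$ be arbitrary densities. With probability at least $1-M^{-2}$ we have for all $\theta\in\Theta$*

$$\|\bar f-\hat f_\theta\|\le\Big(1+\frac C\ell\Big)L(\theta)+\frac{C\ell^{5/2}}{\sqrt{w_\theta}}, \tag{5}$$

$$\|\bar f-f\|\le\Big(2+\frac C\ell\Big)L(\theta)+\frac{C\ell^{5/2}}{\sqrt{w_\theta}}, \tag{6}$$

$$L(\hat\theta)\le\Big(3+\frac C\ell\Big)L(\theta)+\frac{C\ell^{5/2}}{\sqrt{w_\theta}}. \tag{7}$$

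The next theorem removes the remainder.

**Theorem 2** *Let $n\ge1$ and let $f_1,\dots,f_N$ be any densities with $\mathbf EL^*\le(\log M)^{-16}$. Then*

$$\mathbf E\|\bar f-f\|\le\Big(2+\frac C{\log M}\Big)\mathbf EL^*\qquad\text{and}\qquad\mathbf EL(\hat\theta)\le\Big(3+\frac C{\log M}\Big)\mathbf EL^*.$$

**Remark 1.** If $b$ is given in advance, minimize $\|\hat f_\theta-\bar f\|$ over $q$ only. By (5), inequality (7) then holds for all $\theta$ with this $b$.

### 2.3 Optimality of the factors

**Theorem 3** *Let $n\ge1$ and $\epsilon>0$. There exists $\gamma>0$ such that for every sufficiently large $N$ there is a finite set $\mathcal F$ of time–dependent densities with the following properties.*

*a) Every $f\in\mathcal F$ satisfies $\mathbf E_fL^*\le N^{-\gamma}$ and $\|f_k-f_{k'}\|_1\le|t_k-t_{k'}|^\gamma$ for all $k,k'$.*

*b) For every data–dependent $\tilde\theta\in\Theta$ there is $f\in\mathcal F$ with $\mathbf E_fL(\tilde\theta)\ge(3-\epsilon)\,\mathbf E_fL^*$.*

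*c) For every estimate $\tilde f$ there is $f\in\mathcal F$ with $\mathbf E_f\|\tilde f-f\|\ge(2-\epsilon)\,\mathbf E_fL^*$.*

**Remark 2.** We do not determine the best factors when $\mathbf EL^*>(\log M)^{-16}$, or when only one of the two bandwidths is selected.

### 2.4 Arbitrary time points

For arbitrary $t_1,\dots,t_N$, replace $W_q(k)$ in (1) by $\{j:|t_j-t_k|\le h\}$, and define $L^*$ by minimizing over $h>0$ and $b$.

**Theorem 4** *Let $N$ be sufficiently large and $1\le n\le N$. There exist distinct $t_1,\dots,t_N\in[0,1]$ and a finite set $\mathcal F$ of time–dependent densities such that*

$$\max_{f\in\mathcal F}\mathbf E_fL^*\le\frac{C}{N^{1/12}\sqrt n}\qquad\text{and}\qquad\inf_{\tilde f}\max_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|\ge c\cdot\min\Big\{1,\sqrt{\frac{\log N}{n}}\Big\},$$

*where the infimum is over all estimates. The first bound is achieved with the same $b$ for all $f\in\mathcal F$.*

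## 3 Application to smooth densities

The conditions of the following corollary are weaker than those of Theorem 2 in Bott, Felber and Kohler (2014). We obtain their rate for the maximal error, for all $n\ge1$, without a logarithmic factor and without knowing the smoothness.

**Corollary 1** *Assume that for some $p,r\in(0,1]$ and $c_0>0$ and all $k,k',y$*

$$\|f_k(\cdot+y)-f_k\|_1\le c_0|y|^r,\qquad\|f_k-f_{k'}\|_1\le c_0|t_k-t_{k'}|^p,\qquad\int x^2f_k(x)\,dx\le c_0.$$

*Then for $M\ge M_0(p,r,c_0)$ the conclusions of Theorem 2 hold, and*

$$\mathbf EL(\hat\theta)=O\Big((N\cdot n)^{-\frac{pr}{(2r+1)p+r}}\Big).$$

These results concern large $M$. We have not optimized the constants or the powers of $\log M$, and we make no claim about small samples.

## 4 Proofs

### 4.1 Preliminaries to the proof of Theorem 1

Lemmas 1 and 2 adapt the aggregation method cited in Section 1. We prove them because our observations are not identically distributed.

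**Proof of Lemma 1.** For $\tau\in[0,1]$ let $[l_\tau(x),u_\tau(x)]$ be the set of all $y\in[\min_ag_a(x),\max_ag_a(x)]$ with

$$\lambda\{a:g_a(x)<y\}\le\tau\le\lambda\{a:g_a(x)\le y\}.$$

The quantile $l_\tau(x)$ is nondecreasing and left–continuous in $\tau$, with right limit $u_\tau(x)$. Also $l_0=\min_ag_a$ and $u_1=\max_ag_a$. By dominated convergence there is a largest $\tau$ with $\int l_\tau\le1$, and it satisfies $\int u_\tau\ge1$. Let $g^*$ be a convex combination of $l_\tau$ and $u_\tau$ with integral one.

Set $\phi_a(x)=\operatorname{sign}(g_a(x)-g^*(x))$ if $g_a(x)\ne g^*(x)$, and $\phi_a(x)=z(x)$ otherwise. The sum $\sum_a\lambda_a\phi_a(x)$ is at least $1-2\tau$ for $z(x)=1$ and at most $1-2\tau$ for $z(x)=-1$. Choose $z(x)\in[-1,1]$ such that it equals $1-2\tau$. □

**Lemma 2** *Let $|\mathcal A|\le3M^3$ and let the $m$ groups be independent of each other and of $(g_a)$. Let $\varphi_s$ be the mean of the densities of the members of the $s$–th group. With probability at least $1-3M^{-5}$ the aggregate $\bar g$ satisfies*

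$$\|\bar g-g_a\|_1\le\max_s\|\varphi_s-g_a\|_1+10\sqrt{\ell/m}\qquad(a\in\mathcal A).$$

**Proof.** We have $|y_{s,a}|\le2$, and $\sum_a\lambda_{s,a}y_{s,a}=0$ by Lemma 1. With $\eta=\sqrt{\ell/m}$, Hoeffding's lemma gives $\sum_a\lambda_{s,a}e^{\eta y_{s,a}}\le e^{2\eta^2}$. Since $\lambda_{m+1,a}\le1$, it follows that

$$\sum_sy_{s,a}\le\eta^{-1}\log|\mathcal A|+2\eta m\le6\sqrt{\ell m}.$$

Furthermore,

$$\|g_a-g_s^*\|_1=\int\phi_{s,a}(g_a-\varphi_s)\,dx+\Big(\int\phi_{s,a}\varphi_s\,dx-\int\phi_{s,a}\,d\nu_s\Big)+y_{s,a}.$$

The terms in parentheses are martingale differences whose conditional ranges have length at most 2. By the Azuma–Hoeffding inequality their sum exceeds $4\sqrt{\ell m}$ with probability at most $M^{-8}$. Averaging over $s$ and taking a union bound over $a$ yields the assertion. □

We now define three operators on sequences $u=(u_1,\dots,u_N)$:

- $(A_qu)_k$ is the mean of $u_j$ over $j\in W_q(k)$.
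- $(S_bu)_k=K_b*u_k$.
- For $0\le j<N/2$, $(\Pi_ju)_k$ is the mean of those of $u_{k-j}$ and $u_{k+j}$ which are defined.

All three are contractions, $S_b$ commutes with the other two, and $\mathbf E\hat f_\theta=A_qS_bf$. The uniform distributions on $W_q(k)$ and $W_q(k+1)$ have $\ell_1$–distance at most $2/(q+1)$, so

$$\|(A_qu)_{k+1}-(A_qu)_k\|_1\le2\|u\|/(q+1). \tag{8}$$

The next lemma is in the spirit of the strong converse inequalities of approximation theory (Ditzian and Ivanov (1993)). It has to cover the truncated windows at both ends of the time interval.

**Lemma 3** *For $q\ge1$, $0\le j\le q$ and $j<N/2$ we have*

$$\|\Pi_jA_qu-A_qu\|\le42\cdot\frac jq\cdot\|A_qu-u\|.$$

**Proof.** By integrating against functions bounded by one, we may assume that the $u_k$ are real numbers. Set $g=A_qu$. By homogeneity it suffices to show that $\|g-u\|\le q$ implies $\|\Pi_jg-g\|\le42j$. Note that then also $\|A_qg-g\|\le q$. Let $d_k=g_{k+1}-g_k$ $(1\le k<N)$, and call $k$ *inner* if $q<k<N-q$.

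In the *first step* we show that $d$ is nearly invariant under a substochastic matrix. Let $U_k$ be uniform on $W_q(k)$, and set

$$P_{ki}=\mathbf P(U_{k+1}>i)-\mathbf P(U_k>i)\ge0.$$

Then $P_{ki}=0$ for $|i-k|>q$, and $(Pd)_k=(A_qg)_{k+1}-(A_qg)_k$. For inner $k$ we have $P_{ki}=1/(2q+1)$ whenever $|i-k|\le q$. For all other $k$ at most one end of the window moves, so $\sum_iP_{ki}=\mathbf EU_{k+1}-\mathbf EU_k\le1/2$. Applying (8) to $u-g$ gives

$$|d_k-(Pd)_k|\le2. \tag{9}$$

In the *second step* we define a slowly varying version of $d$. With $\kappa=q(q+1)(2q+1)/6$ set

$$v_k=\frac1\kappa\sum_{1\le i\le k<i'\le N,\ i'-i\le q}(g_{i'}-g_i)\qquad(0\le k\le N).$$

Then $\kappa(v_k-v_{k-1})=|W_q(k)|\cdot(A_qg-g)_k$, and hence

$$v_0=v_N=0,\qquad|v_k-v_{k-1}|\le6/q. \tag{10}$$

For inner $k$, counting the pairs gives $v_k=(Qd)_k$, where $Q_{ki}=\kappa^{-1}\binom{q+1-|k-i|}{2}$ for $|k-i|<q$ and $Q_{ki}=0$ otherwise. These weights sum to one and satisfy $Q_{ki}\le3P_{ki}$.

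In the *third step* we bound $e=d-v$. For inner $k$, (9) and (10) give $|e_k-(Pe)_k|\le8$ and $|(Qe)_k|=|v_k-(Qv)_k|\le6$. Thus

$$|e_k|\le|((P-Q/3)e)_k|+10\le\tfrac23\|e\|+10.$$

For all other $k$, (10) gives $|v_k|\le6$, and $|v_i|\le12$ for $|i-k|\le q$. Thus

$$|e_k|\le6+2+\tfrac12(\|e\|+12).$$

It follows that $\|e\|\le30$.

Consequently $|d_i-v_k|\le36$ for $|i-k|\le q$, and so $|g_{k\pm j}-g_k\mp jv_k|\le36j$. If both indices $k\pm j$ exist, the terms $\pm jv_k$ cancel in $(\Pi_jg)_k$. Otherwise $|v_k|\le6$ by (10). □

From now on we write

$$R=R(\theta)=\max_k\mathbf E\|\hat f_{\theta,k}-f_k\|_1+w^{-1/2}.$$

By Jensen's inequality $\|A_qS_bf-f\|\le R$. The biases in time and in space may cancel each other. The next lemma shows that this gains at most a logarithmic factor.

**Lemma 4** *We have $\|S_bf-f\|+\|A_qf-f\|\le C\ell R$.*

**Proof.** We first verify the classical bounds

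$$\|K_b^{*j}-K_b^{*(j+1)}\|_1\le C/j,\qquad\|K_b^{*j}\|_\infty\le C/(b\sqrt j)\qquad(j\ge1). \tag{11}$$

By scaling, let $b=1$. The first function has Fourier transform $F=(1-\sigma)\sigma^j$, where $\sigma(y)=\sin(y)/y$. For $|y|\le1$ we have

$$|F(y)|\le Cy^2e^{-cjy^2},\qquad|F'(y)|\le C(|y|+j|y|^3)e^{-cjy^2}.$$

For $|y|>1$ both are at most $Cj(\sin1)^j/|y|$. Hence $\|F\|_2\le Cj^{-5/4}$ and $\|F'\|_2\le Cj^{-3/4}$. By the Carlson–Beurling inequality the $L_1$–norm in (11) is at most $C(\|F\|_2\|F'\|_2)^{1/2}\le C/j$. The second bound is trivial for $j=1$ and follows from $\int|\sigma|^j\le C/\sqrt j$ for $j\ge2$.

Let $T=A_qS_b$. By (11) the operator $(\mathrm{Id}-S_b)T^j$ has norm at most $C/(j+1)$. Applying $\mathrm{Id}-S_b$ to the identity

$$f=\sum_{j=0}^{M-1}T^j(f-Tf)+T^Mf$$

yields $\|f-S_bf\|\le C\ell R+C/M\le C\ell R$. Finally, $\|A_qf-f\|\le\|f-S_bf\|+R$. □

Enumerate the observations as $X_1,\dots,X_M$ in the order of time, and let $k(i)$ be the time index of $X_i$. We identify sets of observations with sets of indices, and write

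$$I_k=\{i:k(i)\in W_q(k)\},\qquad\xi(J)=\sum_{i\in J}\big(K_b(\cdot-X_i)-K_b*f_{k(i)}\big).$$

Part b) of the next lemma is an analogue of the lower bound of Devroye and Penrod (1984). The functional $\Psi$ in its proof is familiar from Berend and Kontorovich (2013) and Mazzetto (2024).

**Lemma 5** *a) Let $|J|\le w$, and let the time indices of $J$ lie in $[k,k']\subseteq[1,N]$, where $k'-k\le2q$. Then*

$$\mathbf E\|\xi(J)\|_1\le C\big(\sqrt{|J|\,w}+\ell\,|J|\big)R.$$

*b) We have $w^{-1/2}\le C\ell^{1/4}R^{5/4}$.*

**Proof.** Let $\psi(z)=\min\{z,\sqrt z\}$ and

$$Z_J(x)=\#\{i\in J:|X_i-x|\le b\},\qquad z_J=\mathbf EZ_J,\qquad\Psi_J=\frac1{2b}\int\psi(z_J(x))\,dx.$$

Since $\operatorname{Var}Z_J\le z_J$, we have $\mathbf E|Z_J-z_J|\le2\psi(z_J)$, so $\mathbf E\|\xi(J)\|_1\le2\Psi_J$. Hölder's inequality gives

$$\mathbf E\sqrt{Z_J}\ge z_J^{3/2}(\mathbf EZ_J^2)^{-1/2}\ge\psi(z_J)/\sqrt2.$$

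Let $\epsilon_i$ be independent random signs. By Khintchine's inequality and symmetrization,

$$\Psi_{I_k}\le2\,\mathbf E\Big\|\sum_{i\in I_k}\epsilon_iK_b(\cdot-X_i)\Big\|_1\le4\,\mathbf E\|\xi(I_k)\|_1+2\,\mathbf E\Big\|\sum_{i\in I_k}\epsilon_if_{k(i)}\Big\|_1.$$

Here $\mathbf E\|\xi(I_k)\|_1\le2|I_k|R$. In the last sum we replace $f$ by $g=A_qS_bf$, which changes its norm by at most $|I_k|R$. By (8) the increments of $g$ over $W_q(k)$ have total norm at most 4. Summation by parts therefore gives $\mathbf E\|\sum_{i\in I_k}\epsilon_ig_{k(i)}\|_1\le5\sqrt{|I_k|}$. Because $R\ge w^{-1/2}$, we obtain

$$\Psi_{I_k}\le CwR\qquad(k=1,\dots,N). \tag{12}$$

a) For $j\in[k,k']$ we have $I_j\subseteq I_k\cup I_{k'}$, and thus $2bw\,g_j\le z_{I_k}+z_{I_{k'}}$. Hence

$$z_J\le\frac{|J|}w(z_{I_k}+z_{I_{k'}})+2b\sum_{i\in J}\big|(S_bf-g)_{k(i)}\big|.$$

Lemma 4 gives $\|S_bf-g\|\le\|f-A_qf\|\le C\ell R$. The function $\psi$ is increasing and subadditive, with $\psi(z)\le z$ and $\psi(az)\le\sqrt a\,\psi(z)$ for $a\le1$. So the assertion follows from (12).

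b) By Lemma 4, $\|g_1-K_b*g_1\|_1\le\beta:=C\ell R$. Convolve $g_1$ with $K_b$ exactly $\lfloor1/(4\beta)\rfloor$ times. The result is within $L_1$–distance $1/4$ of $g_1$. Since $g_1$ already contains one factor $K_b$, (11) bounds the result by $H=C\sqrt\beta/b$. Hence $g_1$ has mass at least $1/2$ on $\{g_1\le2H\}$.

On this set $z_{I_1}=2b|I_1|g_1\le Cw\sqrt\beta$. As $w\sqrt\beta\ge1$, we have $\psi(z_{I_1})\ge c\,z_{I_1}w^{-1/2}\beta^{-1/4}$ there. Thus $\Psi_{I_1}\ge c\sqrt w\,(\ell R)^{-1/4}$, and comparison with (12) completes the proof. □

For fixed $J$, $b$ and $u\in L_1(\mathbb R)$, the variable $Y=\|\sum_{i\in J}K_b(\cdot-X_i)-u\|_1$ changes by at most 2 if one observation is changed. The inequality of McDiarmid (1989) gives

$$\mathbf P\big(|Y-\mathbf EY|>4\sqrt{|J|\,\ell}\big)\le2M^{-8}. \tag{13}$$

**Lemma 6** *There is an event $\mathcal E$ with $\mathbf P(\mathcal E)\ge1-M^{-2}$ on which the following statements hold for all $\theta\in\Theta_0$.*

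*(i) $|L(\theta)-R(\theta)|\le5\sqrt{\ell/w}$.*

*(ii) $\|\xi(J)\|_1\le\mathbf E\|\xi(J)\|_1+4\sqrt{|J|\,\ell}$ whenever $J$ is one of the sets $V_{k,m}$ or consists of all observations from an interval of time points.*

*(iii) Every aggregate $\bar f_k^{(m)}$ satisfies the conclusion of Lemma 2.*

*(iv) If $w\le\ell^8$, then $L(\theta)>1/(8w)$.*

**Proof.** By (13), Lemma 2 and a union bound, (i)–(iii) fail with probability $O(M^{-3})$.

For (iv), fix $\theta$ and $k$, and condition on all observations except $X_1^{(t_k)}$. Let $B$ be the set of its values for which $\|\hat f_{\theta,k}-f_k\|_1\le1/(8w)$. For $x,x'\in B$ we have

$$\min\{|x-x'|/b,\,2\}=\|K_b(\cdot-x)-K_b(\cdot-x')\|_1\le2|I_k|/(8w)\le1/2.$$

So $B$ has diameter at most $b/2$. If $B$ is not empty, then $f_k$ is within $L_1$–distance $1/8$ of a density bounded by $1/(2b)$. Hence $\int_Bf_k\le1/2$.

There are at least $M/(2w)$ disjoint windows. Thus (iv) fails with probability at most $3M^3\cdot2^{-M/(2\ell^8)}$. □

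### 4.2 Proof of Theorem 1

We work on $\mathcal E$. By (3) and the triangle inequality it suffices to prove (5) for $\theta\in\Theta_0$. We may assume $w\ge\ell^2$, since otherwise (5) is trivial. Set

$$\varepsilon=R/\ell+\sqrt{\ell/w}.$$

By (i) we have $L(\theta)+R\le C\ell\varepsilon$ and $\varepsilon\le L(\theta)/\ell+C\sqrt{\ell/w}$.

Fix $m\in\mathcal M$ with $m\le w/\ell^2$. The first $m$ groups have offsets

$$j\le\rho:=\lceil m/n\rceil-1<(q+1)/\ell^2.$$

In particular $\rho\le q$, $V_{k,m}\subseteq I_k$ and $|V_{k,m}|\le2m$. By Lemma 5 a), every set $J$ in (ii) with $|J|\le2m$ whose time indices differ by at most $2q$ satisfies

$$\|\xi(J)\|_1\le Cw\varepsilon. \tag{14}$$

In the *first step* of the proof we show

$$\|\Pi_jf-\hat f_\theta\|\le L(\theta)+C\varepsilon\qquad(0\le j\le\rho). \tag{15}$$

This is trivial for $j=0$, so let $j\ge1$. Then $q\ge1$ and $j/q\le2/\ell^2$. Since $\Pi_j$ is a contraction, it suffices to show $\|\Pi_j\hat f_\theta-\hat f_\theta\|\le C\varepsilon$.

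Write $\hat f_\theta=S_bA_qf+\zeta$, where $\zeta_k=\xi(I_k)/|I_k|$. Lemmas 3 and 4 give

$$\|\Pi_jS_bA_qf-S_bA_qf\|\le C\ell^{-2}\cdot\ell R\le C\varepsilon.$$

For $|k'-k|\le\rho$ we have

$$|I_{k'}|(\zeta_{k'}-\zeta_k)=\xi(I_{k'}\setminus I_k)-\xi(I_k\setminus I_{k'})+(|I_k|-|I_{k'}|)\zeta_k.$$

Each set difference consists of the observations at no more than $\rho$ consecutive time points. It has fewer than $m$ elements, so (14) applies. The last term has norm at most $m(L(\theta)+R)\le Cw\varepsilon$. Thus $\|\zeta_{k'}-\zeta_k\|_1\le C\varepsilon$, which proves (15).

In the *second step* we show that removing $V=V_{k,m}$ has little effect:

$$\|g_{\theta,k,m}-\hat f_{\theta,k}\|_1\le C\varepsilon. \tag{16}$$

We have

$$(|I_k|-|V|)\,(g_{\theta,k,m}-\hat f_{\theta,k})=\sum_{i\in V}\big(\hat f_{\theta,k}-K_b*f_{k(i)}\big)-\xi(V).$$

A group with offset $j$ contributes its size times $(\hat f_\theta-\Pi_jS_bf)_k$ to the sum. By (15) and Lemma 4 this function has norm at most $L(\theta)+C\varepsilon+C\ell R\le C\ell^2\varepsilon$. Now $|V|\le2w/\ell^2$ and (14) imply (16).

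In the *third step* we apply (iii). The mean density of a group with offset $j$ is $(\Pi_jf)_k$. Hence (15) and (16) give

$$\|\bar f^{(m)}-\hat f_\theta\|\le(1+C/\ell)L(\theta)+C\sqrt{\ell/m}\qquad(m\in\mathcal M,\ m\le w/\ell^2). \tag{17}$$

In the *fourth step* we consider $\hat m$. Let $m_\theta$ be the largest $m$ allowed in (17), so that $m_\theta\ge w/(2\ell^2)$. If $\hat m\ge m_\theta$, then (5) follows from (4) and from (17) with $m=m_\theta$.

Otherwise $2\hat m\le m_\theta$, and $2\hat m$ violates (4). By (17) there is then some $m'\le\hat m$ with

$$\ell\sqrt{\ell/m'}<\|\bar f^{(2\hat m)}-\bar f^{(m')}\|\le CL(\theta)+C\sqrt{\ell/m'}.$$

Since $\ell$ is large, this implies $\sqrt{\ell/\hat m}\le\sqrt{\ell/m'}\le CL(\theta)/\ell$. Now (5) follows from (17) with $m=\hat m$. □

### 4.3 Proof of Theorem 2

We first show that on $\mathcal E$ every $\theta\in\Theta$ with $L(\theta)\le\ell^{-9}$ and its neighbour $\theta'$ satisfy

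$$R(\theta')\le2L(\theta)\qquad\text{and}\qquad w_\theta^{-1/2}\le C\ell^{1/4}L(\theta)^{5/4}. \tag{18}$$

By (3) and (iv) we have $w>\ell^8$. Lemma 5 b) gives $R(\theta')\ge c\,\ell^{-1/5}w^{-2/5}$. Together with (i) this yields

$$|L(\theta)-R(\theta')|\le6\sqrt{\ell/w}\le C\ell^{7/10}w^{-1/10}R(\theta')\le R(\theta')/2.$$

This proves the first inequality in (18), and Lemma 5 b) gives the second.

By Markov's inequality, $\mathcal E$ contains an outcome with $L^*\le2\,\mathbf EL^*$. So by (18) there is a nonrandom $\theta'\in\Theta_0$ with $R(\theta')\le4\,\mathbf EL^*$. In particular $\mathbf EL^*\ge M^{-1/2}/4$. Moreover, on all of $\mathcal E$, (i) gives

$$L^*\le L(\theta')\le(1+5\sqrt\ell)R(\theta')\le\ell^{-15}.$$

Apply (18) to a minimizer of $L$. The remainder in (6) and (7) is then at most $C\ell^{11/4}(L^*)^{5/4}\le CL^*/\ell$. The complement of $\mathcal E$ contributes at most $2M^{-2}\le\mathbf EL^*/\ell$ to the expectations. □

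### 4.4 Proof of Theorem 3

We begin with a standard bound, valid for arbitrary time points. Suppose that $b\le1$, that all $f_k$ have second moment at most $c_0$, and that every window contains at least $w$ observations. Then

$$\mathbf EL(\theta)\le\|\mathbf E\hat f_\theta-f\|+C(c_0)\,(wb)^{-1/2}+C\sqrt{\ell/w}. \tag{19}$$

This follows from (13), from $\operatorname{Var}\hat f_{\theta,k}(x)\le\mathbf E\hat f_{\theta,k}(x)/(2bw)$, and from $(\int\sqrt g)^2\le\pi\int(1+x^2)g$.

Fix an integer $D\ge5$ with $12/D<\epsilon$. In this proof constants may depend on $n$ and $D$, and $o(\cdot)$ refers to $N\to\infty$, uniformly in $\theta$. Set

$$\Lambda=\lfloor N^{1/(2D+9)}\rfloor,\qquad\delta=1/\Lambda,\qquad q_j=\Lambda^{2j+3},\qquad b_j=\Lambda^{-2j}\qquad(0\le j\le D+1).$$

In the *first step* we define $\mathcal F$. Let $u=\frac13\mathbb 1_{[0,3]}$ and

$$\chi_i(x)=\operatorname{sign}\big(\sin(2\pi\Lambda^{2i+1}x)\big)\,\mathbb 1_{[0,1]}(x).$$

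Let $\omega$ and $\omega'$ be the restrictions of $\operatorname{sign}(\sin2\pi x)$ to $[1,2]$ and $[2,3]$. Each of $\chi_i,\omega,\omega'$ has integral zero and norm one. Let $\Delta_s(k)=\max\{1-|k|/\Lambda^s,0\}$.

Choose time indices $k_*$ and $k_{ii'}$ $(0\le i\le i'\le D)$ at distance at least $3\Lambda^{2D+8}$ from each other and from $1$ and $N$. Define

$$f_k^{(0)}=u+\delta\sum_{i\le i'}\Big(\Delta_{2D+8}(k-k_{ii'})\,\chi_i+\Delta_{2i'+4}(k-k_{ii'})\,\omega\Big)+3\delta\,\Delta_{2D+6}(k-k_*)\,\omega.$$

For $j=1,\dots,D$ let $f^{(j)}$ agree with $f^{(0)}$ except at the indices $k_{ii'}$, where

$$f^{(j)}_{k_{ii'}}=u+\delta\Big(\mathbb 1_{\{i<j\}}\chi_i+\mathbb 1_{\{i'\ge j\}}\omega+(-1)^j\omega'\Big). \tag{20}$$

For large $N$ all these functions are densities. Let $\mathcal F=\{f^{(1)},\dots,f^{(D)}\}$. Write $\mathbf P_j$ for the distribution of the data under $f^{(j)}$, and set $L_j(\theta)=\|\hat f_\theta-f^{(j)}\|$. We have $\|f^{(j)}-f^{(0)}\|\le2\delta$, and only a bounded number of observations is affected. So $\mathbf P_j$ and $\mathbf P_0$ have total variation distance $o(1)$.

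We will use two elementary facts.

- Up to $O(1/\Lambda)$ in $L_1$, convolution with $K_b$ preserves $\chi_i$ if $b\le b_{i+1}$ and erases it if $b\ge b_i$. Indeed, $\chi_i$ has total variation $O(\Lambda^{2i+1})$ and a primitive of norm at most $\Lambda^{-2i-1}$.
- The operator $A_q$ changes a translate of $\Delta_s$ by at most $q/\Lambda^s$, and the result is bounded by $\Lambda^s/(q+1)$. In particular, up to $O(1/\Lambda)$, it preserves $\Delta_{2i'+4}$ if $q\le q_{i'}$ and erases it if $q\ge q_{i'+1}$.

In the *second step* we show

$$\mathbf E_jL^*\le(1+o(1))\,\delta\qquad(j=1,\dots,D). \tag{21}$$

Take $\theta=(q_j,b_j)$. Up to $o(\delta)$, the mean $\mathbf E_j\hat f_\theta$ is obtained from $f^{(0)}$ by deleting, in the sum over $(i,i')$, the $\chi_i$–terms with $i\ge j$ and the $\omega$–terms with $i'<j$. Since $i\le i'$, at most one term is deleted for each pair. So the bias is at most $\delta+o(\delta)$ away from the indices $k_{ii'}$. At these indices it is $\delta\|\omega'\|_1+o(\delta)$ by (20). Because $q_jb_j=\Lambda^3$ and $q_j\ge\Lambda^5$, the other terms in (19) are $o(\delta)$. This proves (21).

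All our densities are within distance $3\delta$ of $u$. Hence a) holds with $\gamma=1/(2D+10)$.

In the *third step* we prove c). At the index $k_{11}$, (20) gives $\|f^{(1)}-f^{(2)}\|\ge4\delta$. Since $\mathbf P_1$ and $\mathbf P_2$ have total variation distance $o(1)$, every estimate satisfies

$$\mathbf E_1\|\tilde f-f^{(1)}\|+\mathbf E_2\|\tilde f-f^{(2)}\|\ge(4-o(1))\,\delta.$$

Together with (21) this proves c).

In the *fourth step* we call $j$ *far* from $\theta=(q,b)$ if $q\notin(q_{j-1},q_{j+1})$ and $b\notin(b_{j+1},b_{j-1})$. We show that, with $\mathbf P_0$–probability $1-o(1)$,

$$L_j(\theta)\ge(3-o(1))\,\delta\quad\text{for all }\theta\in\Theta\text{ and all }j\text{ far from }\theta. \tag{22}$$

We only need to consider $\theta$ with $L_j(\theta)\le3\delta$. Then $L_0(\theta)\le5\delta$, so on $\mathcal E$ we have $\sqrt{\ell/w}=o(\delta)$ by (18). By (3), (13) and Jensen's inequality it follows that, with probability $1-o(1)$, all such $\theta$ and $j$ satisfy

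$$L_j(\theta)\ge\|A_qS_bf^{(0)}-f^{(j)}\|-o(\delta).$$

We distinguish four cases.

*Case 1: $q\le q_{j-1}$ and $b\le b_{j+1}$.* The support of $\hat f_{\theta,1}$ has measure $O(1/\Lambda)$, so $L_j(\theta)\ge1$.

*Case 2: $b>\Lambda^{-1/2}$.* Every $f_k^{(0)}$ equals $1/3$ on $(2,3)$. So $A_qS_bf^{(0)}$ has mass at least $c\Lambda^{-1/2}>3\delta$ to the right of 3, where $f^{(j)}$ vanishes.

*Case 3: $b\le\Lambda^{-1/2}$ and $q>\Lambda^{2D+7}$.* All $\omega$–terms are erased. On $[1+b,2-b]$ the function $(A_qS_bf^{(0)})_{k_*}$ therefore equals $u+o(\delta)$, while $f_{k_*}^{(j)}=u+3\delta\omega$.

*Case 4: none of the above.* Set $i=j$ if $b\le b_{j+1}$, and $i=j-1$ if $b\ge b_{j-1}$. Set $i'=j-1$ if $q\le q_{j-1}$, and $i'=j$ if $q\ge q_{j+1}$. Since Case 1 is excluded, $i\le i'$. On $[b,3-b]$ we have $K_b*u=u$, and there, up to $o(\delta)$ in $L_1$,

$$(A_qS_bf^{(0)})_{k_{ii'}}=u+\delta\big(\mathbb 1_{\{i\ge j\}}\chi_i+\mathbb 1_{\{i'<j\}}\omega\big).$$

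This differs from (20) by $\delta(\pm\chi_i\pm\omega\pm\omega')$, which has norm $(3-o(1))\delta$ on $[b,3-b]$.

This proves (22).

In the *fifth step* we prove b). For every $\theta$, all but at most four values of $j$ are far from $\theta$. Hence

$$\frac1D\sum_{j=1}^D\mathbf E_0\min\{L_j(\tilde\theta),3\delta\}\ge\Big(3-\frac{12}D-o(1)\Big)\delta.$$

Replacing $\mathbf E_0$ by $\mathbf E_j$ changes the $j$–th term by $o(\delta)$. Now (21) and $12/D<\epsilon$ imply b). □

### 4.5 Proof of Theorem 4

Let $D=\lfloor N^{1/4}\rfloor$, $s=\lfloor N/(6D)\rfloor$ and $\eta=1/(8D)$. We place the time points in $[0,6D+2]$, which can be rescaled to $[0,1]$.

For $a=1,\dots,D$ put a single time point at $6a$. Put a cluster of $s$ distinct time points within distance $\eta/4$ of each of

$$6a-1-(2a-1)\eta,\qquad6a-1,\qquad6a+1,\qquad6a+1+2a\eta.$$

At least $s$ time points remain, and we put them into $[0,\eta]$.

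Let $u=\mathbb 1_{[0,1]}$, $\chi=\mathbb 1_{[0,1/2]}-\mathbb 1_{(1/2,1]}$ and $\delta=\frac13\min\{1,\sqrt{(\log D)/n}\}$. Under $f^{(0)}$, the two left clusters of each group have density $u+3\delta\chi$, the two right clusters have density $u-3\delta\chi$, and all other time points have density $u$. Let $f^{(a)}$ agree with $f^{(0)}$, except that the density at $6a$ is $u+\delta\chi$. Set $\mathcal F=\{f^{(1)},\dots,f^{(D)}\}$.

Under $f^{(a)}$ choose $h=1+(2a-\frac12)\eta\le5/4$ and $b=(sn)^{-1/3}$. The window around $6a'$ contains

- all four of its clusters if $a'<a$,
- the two left clusters and the inner right cluster if $a'=a$,
- the two inner clusters if $a'>a$.

In each case the mean density over the window equals the density at $6a'$. The window around any other time point contains at least $s$ time points with the same density as that point, and at most one with a different density. So the bias is at most $C(b+1/s)$. Since $s$ is of order $N^{3/4}$ and $n\le N$, (19) gives

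$$\mathbf EL^*\le C\big((sn)^{-1/3}+1/s\big)\le CN^{-1/12}n^{-1/2}.$$

On the other hand, $\|f^{(a)}-f^{(a')}\|=\delta$ for $a\ne a'$. The Kullback–Leibler divergence of the data under $f^{(a)}$ from the data under $f^{(0)}$ is at most $n\delta^2\le(\log D)/9$. By Fano's inequality, every guess of a uniformly distributed $a$ is wrong with probability at least

$$1-\frac{n\delta^2+\log2}{\log D}\ge\frac12.$$

Applying this to the member of $\mathcal F$ closest to $\tilde f$ gives $\max_{f\in\mathcal F}\mathbf E_f\|\tilde f-f\|\ge\delta/4$. □

### 4.6 Proof of Corollary 1

Set $a=(2r+1)p+r$, $b=M^{-p/a}$, $h=M^{-r/a}$ and $q=\lfloor Nh\rfloor$. The bias is at most $c_0(b^r+h^p)$. Also $w\ge Mh$, so $wb\ge M^{2pr/a}$, and $\ell\le1/b$ for large $M$. By (19) we get $\mathbf EL^*=O(M^{-pr/a})$, and Theorem 2 applies. □
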